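# One Shuffle Suffices: Fresh-Sample Guarantees for Adaptive Approximate Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate query processing (AQP) systems often shuffle a table once and treat a contiguous scan as a random sample. This is fast, but its guarantees can fail when queries depend on earlier answers. Drawing a fresh sample for every query is safe, but gives up locality. We show that one read-only shuffle of a static table, with its order hidden from the analyst, provides both.

Any procedure that computes an $\ell$-bit answer from a random sample of expected size $n$ can be simulated to total variation error $\eta$, averaged over the shuffle. The simulator reads $O(L)$ contiguous runs and $O(L^2n)$ rows, where $L=O(\ell+\log(1/\eta))$, and keeps no state between queries. The answers to $k$ adaptive queries are then within $k\eta$ of answers from independent fresh samples, so the cost per query is only polylogarithmic in $k$.

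We also determine the optimal tradeoff. With a budget of $\Delta n$ rows from an $N$-row table, $\Theta(\log(1/\eta)/\log\Delta)$ runs are necessary and sufficient, provided $\eta\le N^{-2}$, $\ell\le\log_2(1/\eta)$ and $CL^3\le\Delta\le N/(160n)$. These are bounds on data access, and the general simulator may need exponential computation. For means of bounded expressions we give a direct algorithm whose intervals have the central-limit width to first order, even on adaptive workloads.

## 1 Introduction

An approximate aggregate is useful only if its confidence interval (CI) can be trusted. Macke et al. [1] developed CIs that are valid at every sample size and adapt to the data distribution. They ran them over a *scramble*, a randomly permuted copy of the table that is built once and scanned from a random position for each query. They control errors across a workload by a union bound.

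That argument is correct for workloads fixed in advance. Scrambles, however, are meant for exploration, where each query depends on earlier answers. Those answers depend on the permutation, so later queries do too. The two usual ways of sampling then have opposite weaknesses.

**Locality without Freshness.** A scan needs one seek, but its answer reveals something about which rows are stored together. After polynomially many queries, an analyst can construct a query whose CI is almost surely wrong (§2.2).

**Freshness without Locality.** A new sample for every query makes adaptivity harmless. It also requires a random access for nearly every sampled row, or repeated rewriting of stored samples [13, 25].

**Key Research Challenges and Contributions.** We ask whether a few scans of one fixed scramble can reproduce the answers that fresh samples would give. Throughout, the table is static and the analyst sees only answers. There are three challenges.

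*1. Hiding the layout from arbitrary procedures.* AQP combines bounders, filters, groups and stopping rules, so a general fix cannot assume linearity or smoothness.

*Our contribution:* We give a simulator, FreshScan, for every sampling procedure with $\ell$ output bits and expected sample size $n$. For error $\eta$ it reads $O(L)$ runs and $O(L^2n)$ rows, where $L=O(\ell+\log(1/\eta))$ (Theorem 1). It extrapolates the output distribution from a few blocks to the whole table. Extrapolation produces negative probabilities, and our main technical result is that their total mass is exponentially small for every procedure.

*2. Keeping intervals compact.* For common aggregates, we would like to avoid the factor $L^2$.

*Our contribution:* For the mean of a $[0,1]$-valued expression with unknown variance $\sigma^2$, we read $m$ rows in $\Lambda$ runs and obtain half-width $z_{\alpha/2}\big((1+\gamma)\sigma/\sqrt m+\Lambda/m\big)$ (Theorem 2). Here $\gamma>0$ is arbitrarily small, $\Lambda$ is polynomial in $\log(N/\eta)/\gamma$, and $\Lambda\le m\le N$. Across $k$ adaptive queries, the misses are within $k\eta$ of independent events of probability exactly $\alpha$.

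*3. Finding the unavoidable cost.* Longer runs should allow fewer seeks, and we want the exact exchange rate.

*Our contribution:* We prove a lower bound that holds even for one-bit answers (Theorem 3). With $\Delta n$ rows, the optimal number of runs is $\Theta(\log(1/\eta)/\log\Delta)$ whenever $\eta\le N^{-2}$, $\ell\le\log_2(1/\eta)$ and $CL^3\le\Delta\le N/(160n)$ (Corollary 2).

**Impact.** Any guarantee proved for fresh samples and short answers now transfers to a reused scramble. Subsampling methods from adaptive data analysis support a number of queries quadratic in the amount of data [5]. Here that number grows exponentially with the seeks allowed per query. The results are theoretical: our constants are large, and we report no experiments.

**Outline.** Section 2 states the problem and Section 3 solves it. Section 4 treats existing bounders and aggregates, Section 5 proves optimality, and Section 6 covers related work.

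## 2 Scramble Reuse in a DBMS

### 2.1 Assumptions

A table of $N$ rows is stored in a uniformly random cyclic order $\pi$. A *run* is a contiguous segment of this order. The analyst may know the table and has unlimited computing power, but learns about $\pi$ only through answers. In particular, queries refer to the contents of rows and not to their positions.

**Definition 1 (Sampling procedure).** A procedure $G$ has a rate $p$, with $n=pN\ge1$, and at most $2^\ell$ possible outputs. On a set $A$ of rows it outputs $y$ with probability $G_y(A)$. Its *ideal law* is $Q_G(y)=\mathbb E\,G_y(A)$, where $A$ contains each row independently with probability $p$.

Sampling without replacement and optional stopping reduce to this definition (§4.1). We write $\mathrm{TV}$ for total variation distance, $(r)_j=r(r-1)\cdots(r-j+1)$, and $z^S=\prod_{x\in S}z_x$. The positive and negative parts of $K$ are $K^+$ and $K^-$. The letter $C$ denotes absolute constants.

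### 2.2 Layout Leakage

**Proposition 1.** Let $2\le m\le N/100$. Suppose each predicate is answered by its frequency in $m$ consecutive rows from a fresh uniform start, with a CI of half-width $1/4$. An analyst making $O(N^3\log N)$ queries can make the last CI wrong with probability at least $1-(2m+1)/N$.

*Proof.* For each pair of rows, ask $\lceil3N\ln N\rceil$ times for the predicate selecting that pair. A scan contains both rows with probability at least $1/N$ if their cyclic distance is below $m$, and never otherwise. Except with probability $1/N$, the analyst thus learns the graph of all such close pairs.

Balls in this graph are arcs of the scramble, and one of them has length within $m$ of $N/2$. Query that arc. All but $2m$ starting positions give frequency $0$ or $1$, while the true frequency is within $0.01$ of $1/2$. ∎

For a fixed predicate, Hoeffding's inequality bounds the failure probability of this CI by $2e^{-m/8}$. At $m=\lceil40\ln N\rceil$, a union bound would therefore predict a vanishing chance of any failure. In fact the chance tends to one.

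### 2.3 Problem Statement

A *simulator* receives $N$ and a query, reads runs of the scramble, and answers using fresh private randomness. It writes nothing and remembers nothing between queries. Let $M_G^\pi$ be its output law for a fixed $\pi$, and define
$$\operatorname{err}(G)=\mathbb E_\pi\,\mathrm{TV}(M_G^\pi,Q_G).$$
The expectation is outside the distance, so a small error means that the answer's law hardly depends on the layout. We use the same definition whenever a query has an ideal law determined by the query and the table.

**Lemma 1.** Consider an analyst making $k$ adaptive queries $G_1,\dots,G_k$. In the *ideal interaction*, each answer is drawn afresh from its ideal law. The real and ideal laws of $(\pi,\text{transcript})$ are at distance at most $\mathbb E_{\rm ideal}\sum_i\operatorname{err}(G_i)$.

*Proof.* Fix $\pi$. While the two histories agree, give the analyst the same coins and couple the next answers optimally. The first disagreement occurs at query $i$ with probability at most $\mathbb E_{\rm ideal}\mathrm{TV}(M^\pi_{G_i},Q_{G_i})$. Sum over $i$ and average over $\pi$, which is independent of the ideal queries. ∎

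Thus, if each query fails with probability at most $\delta$ on a fresh sample and is simulated with error $\eta$, the whole adaptive workload fails with probability at most $k(\delta+\eta)$.

**Problem 1.** Achieve $\operatorname{err}(G)\le\eta$ for every table and every $\ell$-bit procedure, using as few runs and rows as possible.

## 3 Fixing Layout Leakage

### 3.1 Extrapolating Across Blocks

Cut the scramble into $B$ blocks, choose $r$ of them, and subsample these at rate $pB/r$. Each row is included with probability $p$, but joint inclusion probabilities depend on which rows share a block. These probabilities are polynomials in $1/r$, and at $r=B$ they are those of a fresh sample. We therefore evaluate the output law at $r=1,\dots,t$ and extrapolate to $r=B$, as in the generalized jackknife [22].

Fix $0<\eta<1/2$ and let $L=\ell+\lceil\log_2(1/\eta)\rceil+12$. A parameter $\Gamma\in[2^{12},2^L]$ controls the tradeoff. Set
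$$u=\left\lceil\frac{2L}{\log_2\Gamma}\right\rceil,\quad t=3u,\quad s=4L,\quad \kappa=(300s)^{-2},\quad B=\left\lfloor\frac{t\kappa}{\Gamma p}\right\rfloor,\quad q=\frac{pB}{t}.$$
When $B\ge t$, these choices give
$$2^{2L}\le\Gamma^u\le2^{3L},\qquad t\le L,\qquad 4^t\le\Gamma^{u/2},\qquad \frac{\kappa}{2\Gamma}\le q\le\frac\kappa\Gamma. \tag{1}$$

For a set $J$ of $t$ blocks and a function $\phi$ on its nonempty subsets, define
$$\mathcal J\phi=\sum_{r=1}^t c_r\binom tr^{-1}\sum_{I\subseteq J,\,|I|=r}\phi(I),\qquad c_r=\prod_{i\le t,\ i\ne r}\frac{1/B-1/i}{1/r-1/i}.$$

> **Algorithm 1: FreshScan**
> 1. If $B<t$, read the whole table, run $G$ on a fresh sample, and stop.
> 2. Cut the scramble into $B$ consecutive blocks with $\mathrm{Multinomial}(N;1/B,\dots,1/B)$ lengths. Choose a uniform set $J$ of $t$ blocks.
> 3. If a chosen block has more than $2N/B$ rows, return an arbitrary output. Otherwise read the chosen blocks.
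> 4. For nonempty $I\subseteq J$, let $Q_I$ be the output law of $G$ when each row in the blocks of $I$ is sampled independently with probability $pB/|I|$.
> 5. Compute $K(y)=\mathcal J[Q_I(y)]$. Return $y$ with probability proportional to $K^+(y)$.

Only the boundaries of the chosen blocks need to be generated. Let $b(x)$ be the block containing row $x$, which we call its *label*. Over the randomness of $\pi$ and the multinomial lengths together, the labels are independent and uniform on $\{1,\dots,B\}$.

### 3.2 Proof of Correctness

Assume $B\ge t$. We show first that $K$ is almost unbiased, and then that it is almost nonnegative.

**Lemma 2.** We have $\sum_rc_r=1$ and $\sum_r|c_r|\le4^t$. If $d\le t$ and $j_1,\dots,j_d\in J$ take $\nu$ distinct values, then
$$\mathcal J\Big[\prod_{i=1}^d\frac{t}{|I|}\mathbf 1\{j_i\in I\}\Big]=\Big(\frac tB\Big)^d\frac{(B)_\nu}{(t)_\nu}. \tag{2}$$

*Proof.* The $c_r$ are the Lagrange weights that evaluate a polynomial of degree below $t$ at $1/B$ from its values at $1,1/2,\dots,1/t$. In particular, they sum to one. The average of the product over sets of size $r$ is $(t/r)^d(r)_\nu/(t)_\nu$. This is a polynomial in $1/r$ of degree below $t$, which gives (2).

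Since $|1/B-1/i|\le1/i$, we have
$$|c_r|\le\prod_{i\ne r}\frac r{|i-r|}=\binom tr\frac{r^t}{t!}\le\binom tre^r.$$
The sum over $r$ is at most $(1+e)^t\le4^t$. ∎

**Lemma 3 (Bias).** $\mathbb E_b\|\mathbb E_JK-Q_G\|_1\le2^{-L}$.

*Proof.* Fix $y$. Let $F(z)$ be the probability of output $y$ when each row $x$ is sampled independently with probability $z_x$. Expanding $G_y$ in the orthonormal basis for rate $p$ gives
$$F(z)=\sum_S\widehat G(S)\prod_{x\in S}\frac{z_x-p}{\sqrt{p(1-p)}},\qquad \sum_S\widehat G(S)^2\le1.$$
Write $F=F_\le+F_>$, splitting the sum into $|S|\le t$ and $|S|>t$. We have $Q_I(y)=F(z^I)$, where $z^I_x=(qt/|I|)\mathbf 1\{b(x)\in I\}$.

Fix the labels, and consider a monomial $z^S$ with $|S|\le t$ whose rows have $\nu$ distinct labels. These labels all lie in $J$ with probability $(t)_\nu/(B)_\nu$. By (2), $\mathbb E_J\mathcal J[(z^I)^S]=(qt/B)^{|S|}=p^{|S|}$. Hence
$$\mathbb E_J\mathcal J[F_\le(z^I)]=F_\le(p,\dots,p)=Q_G(y).$$

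Now fix $I$ and let the labels vary. The variables $(z^I_x-p)/\sqrt{p(1-p)}$ are independent and centered, with variance
$$\frac{pB/|I|-p}{1-p}\le qt\le\frac1\Gamma.$$
By orthogonality, $\mathbb E_bF_>(z^I)^2\le\Gamma^{-t}$. So $\mathbb E|\mathcal J[F_>(z^I)]|\le4^t\Gamma^{-t/2}\le\Gamma^{-u}\le2^{-2L}$. Summing over $y$ proves the lemma. ∎

Nonnegativity is harder, because an output may depend strongly on a few rows. We isolate those rows using the greedy decomposition of [11, 18]. Their contribution will be positive by (2), and the other rows will change it only by a small relative amount.

Let $\xi_x$ be independent $\mathrm{Bernoulli}(q)$ variables, and put $\chi_x=(\xi_x-q)/(1-q)$. Then $|\chi_x|\le1$, $\mathbb E\chi_x=0$ and $\mathbb E\chi_x^2=q':=q/(1-q)\le2\kappa/\Gamma$. Call a real function $f(\xi)$ *spread* if
$$|f|\le2^s\qquad\text{and}\qquad\mathbb E\big[|f|\,\xi^S\big]\le\kappa^{|S|}\ \text{ for every }S.$$

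**Lemma 4 (Decomposition).** Every $H:\{0,1\}^U\to[0,1]$ is the sum of a nonnegative remainder of mean at most $\Gamma^{-u}$ and finitely many pieces
$$\rho\,q^{-|R|}\,\xi^R f(\xi_{U\setminus R}).$$
Here $\rho$ is the mean of the piece, $|R|\le u$, and $f$ is nonnegative and spread with mean one.

*Proof.* Suppose $\mathbb EH>\Gamma^{-u}$. Choose an inclusion-maximal $R$ with $\rho:=\mathbb E[H\xi^R]\ge\kappa^{|R|}\mathbb EH$; the empty set satisfies this inequality. Then $q^{|R|}\ge\rho>\kappa^{|R|}\Gamma^{-u}$, so $|R|\le u$ by (1).

Let $f$ be $q^{|R|}/\rho$ times the restriction of $H$ to $\xi_R=1$. It has mean one, and $f\le\Gamma^u\le2^s$. Maximality gives $\mathbb E[f\xi^S]=\mathbb E[H\xi^{R\cup S}]/\rho\le\kappa^{|S|}$. Remove the piece $H\xi^R$ and repeat. The support shrinks at each step, so the process ends. ∎

The next lemma is a level-$d$ inequality of the kind proved in [16, 17]. Appendix A proves the form we need.

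**Lemma 5.** If $f$ is spread and $a_S=\mathbb E[f\chi^S]$, then for every $d\ge0$,
$$\Big(\sum_{|S|=d}a_S^2\Big)^{1/2}\le(8\sqrt{s\kappa})^d.$$

We also use Bonami's inequality [6]: a multilinear polynomial $P$ of degree $d$ in independent uniform signs satisfies $\|P\|_s\le(s-1)^{d/2}\|P\|_2$ for $s\ge2$. It has the following standard consequence.

**Lemma 6.** Let $b_x$ be independent random variables. For each $d$-set $S$, let $\psi_S(b_S)$ be bounded by $M$ in absolute value and have mean zero in each argument separately. Then
$$\Big\|\sum_Sa_S\psi_S\Big\|_s\le(2\sqrt s)^dM\Big(\sum_Sa_S^2\Big)^{1/2}.$$

*Proof.* Take an independent copy $b'$, and set $\widetilde\psi_S=\sum_{T\subseteq S}(-1)^{|T|}\psi_S(b'_T,b_{S\setminus T})$. Then $\mathbb E[\widetilde\psi_S\mid b]=\psi_S$ and $|\widetilde\psi_S|\le2^dM$. Exchanging $b_x$ and $b'_x$ negates exactly the terms with $x\in S$. So $\sum a_S\widetilde\psi_S$ has the law of $\sum a_S\varepsilon^S\widetilde\psi_S$ for independent signs $\varepsilon_x$. Apply Jensen's inequality, and then Bonami's inequality conditionally on $b,b'$. ∎

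**Lemma 7 (Negative mass).** $\mathbb E\|K^-\|_1\le3\cdot2^{\ell-L}$.

*Proof.* Condition on $J$ and on the set $U$ of rows in its blocks. The labels in $U$ are then independent and uniform on $J$. Apply Lemma 4 to each $G_y$, restricted to subsets of $U$. These decompositions do not depend on the labels, and the masses $\rho$ of all their pieces sum to at most one.

For $I\subseteq J$, put $h_x=(t/|I|)\mathbf 1\{b(x)\in I\}-1$. For fixed $I$, the $h_x$ are independent and centered, with variance at most $t$. The law $Q_I$ samples row $x$ at rate $q(1+h_x)$. The likelihood ratio of this sample against rate $q$ is $\prod_x(1+h_x\chi_x)$.

*Remainders.* Averaged over the labels, the likelihood ratio is one. Each remainder therefore contributes at most $4^t\Gamma^{-u}\le2^{-L}$ to $K(y)$ in expected absolute value. The total over all $y$ is at most $2^{\ell-L}$.

A piece $(\rho,R,f)$ contributes
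$$\rho\,\mathcal J\Big[\prod_{x\in R}(1+h_x)\sum_{S\subseteq U\setminus R}a_Sh^S\Big],\qquad a_S=\mathbb E[f\chi^S],\quad a_\emptyset=1.$$
We split this sum at $|S|=2u$.

*High degrees.* Parseval's identity gives $\sum_Sa_S^2(q')^{-|S|}=\mathbb Ef^2\le\Gamma^u$, since the proof of Lemma 4 shows $f\le\Gamma^u$. So for each $I$,
$$\mathbb E\Big(\sum_{|S|>2u}a_Sh^S\Big)^2\le(q't)^{2u}\Gamma^u\le(2\kappa t)^{2u}\Gamma^{-u}.$$
The product over $R$ is nonnegative, has mean one, and is independent of this sum. The high degrees therefore contribute at most $\rho\,4^t(2\kappa t)^u\Gamma^{-u/2}\le\rho\,2^{-L}$ in expected absolute value, because $128\kappa t\le1$.

*Low degrees.* Let $\omega=\mathcal J[\prod_{x\in R}(1+h_x)]$. It is positive by (2), and $\mathbb E\omega=\sum_rc_r=1$. Condition on the labels of $R$, and let $\nu\le u$ be the number of distinct ones.

Suppose $T\subseteq U\setminus R$ has at most $2u$ rows and introduces $\nu'$ new labels. Since $|R|+|T|\le t$, equation (2) gives
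$$0\le\frac1\omega\mathcal J\Big[\prod_{x\in R\cup T}(1+h_x)\Big]=\Big(\frac tB\Big)^{|T|}\frac{(B-\nu)_{\nu'}}{(t-\nu)_{\nu'}}\le\frac{(3u)^{\nu'}}{(2u)_{\nu'}}\le5^{|T|}.$$
The last step uses $(2u)_{\nu'}\ge(2u/e)^{\nu'}$.

For $|S|\le2u$, define
$$\psi_S=\omega^{-1}\mathcal J\Big[h^S\prod_{x\in R}(1+h_x)\Big].$$
Expanding $h_x=(1+h_x)-1$ shows that $|\psi_S|\le6^{|S|}$. Moreover, $\psi_S$ has mean zero in each label of $S$, because $h_x$ does for every $I$.

The low degrees contribute $\rho\,\omega(1+Z)$, where $Z=\sum_{1\le|S|\le2u}a_S\psi_S$. Lemmas 5 and 6 give
$$\|Z\|_s\le\sum_{d\ge1}(96s\sqrt\kappa)^d=\sum_{d\ge1}0.32^d<\tfrac12.$$
Since $(1+Z)^-\le|Z|^s$, the expected negative part of this contribution is at most $\rho\,2^{-s}$.

Summing over remainders and pieces gives $\mathbb E\|K^-\|_1\le2^{\ell-L}+2^{-L}+2^{-s}$. ∎

**Theorem 1.** For every table, every $\ell$-bit procedure $G$ with expected sample size $n\ge1$, and every $\Gamma\in[2^{12},2^L]$, FreshScan has $\operatorname{err}(G)\le\eta$. It always reads at most
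$$3\lceil2L/\log_2\Gamma\rceil\ \text{ runs}\qquad\text{and}\qquad CL^2\Gamma n\ \text{ rows}.$$
Its answers to any $k$ adaptively chosen procedures are jointly within $k\eta$ of answers from independent fresh samples.

*Proof.* If $B<t$, then $N<n\Gamma/\kappa$, and step 1 is exact and within budget. Otherwise the algorithm reads at most $2tN/B=2n/q\le4n\Gamma/\kappa$ rows.

The mean block length is $N/B=n/(qt)\ge6L$. By a Chernoff bound, step 3 gives up with probability at most $te^{-2L}\le2^{-L}$. Since $\sum_yK(y)=1$, the normalized $K^+$ is within $2\|K^-\|_1$ of $K$ in $\ell_1$ norm. Convexity of the norm and Lemmas 3 and 7 now give
$$\operatorname{err}(G)\le2^{-L}+\mathbb E\|K^-\|_1+\tfrac12\mathbb E_b\|\mathbb E_JK-Q_G\|_1\le5\cdot2^{\ell-L}\le\eta.$$
The last claim is Lemma 1. ∎

## 4 System Considerations

### 4.1 Existing Bounders and Stopping Rules

**Sampling without replacement.** Suppose a procedure draws at most $m$ rows without replacement, under any stopping rule. Take $n=\min\{N,\,2m+8\ln(1/\eta)\}$ and feed it the rows of $A$ in a fresh random order. Given $|A|\ge m$, its input has the correct law, and $\Pr[|A|<m]\le\eta$ by a Chernoff bound. Theorem 1 therefore applies with error $2\eta$.

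This covers the bounders and stopping conditions of [1], including thresholds, top-$K$ and ordering, when they use uniform samples of capped size. CI endpoints can be rounded outward to fit in $\ell$ bits.

**Computation.** Evaluating $K$ may take exponential time in general. Suppose, however, that $G$ maintains an order-independent state with at most $\Sigma$ values. For each $r$, one can process the blocks in turn while tracking the weight of each pair (number of blocks chosen, state). With $W$ rows read, this takes $O(t^2W\Sigma)$ arithmetic operations.

The range-trimmed Bernstein bounder of [1] depends only on the count, sum, sum of squares, minimum and maximum. For one such CI on an integer column, $\Sigma$ is polynomial in $W$ and the column's range.

### 4.2 Compact Intervals for Aggregates

Let $f$ be a $[0,1]$-valued expression with table mean $\mu$ and variance $\sigma^2$. Up to scaling, this covers COUNT and bounded SUM queries with arbitrary filters. We now aim for an exactly Gaussian ideal law. The notation below is local to this subsection and Appendix B.

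Fix $0<\gamma\le1/10$ and $0<\eta<1/2$, and put
$$\lambda=\ln\frac{100N}{\gamma\eta},\qquad a=\frac{\gamma^5}{3000\lambda^{3/2}},\qquad t=\lceil32\lambda/a^2\rceil,\qquad D=4\lambda/a.$$
Let $\varphi$ be the standard normal density. Every run below has an independent uniform start.

> **Algorithm 2: GaussScan$(f,m,\tau)$**, where $m=tw\le N$ for an integer $w\ge1$
> 1. Let $c$ be the mean of $f$ on a run of length $\lceil\gamma m\rceil$.
> 2. Draw $T\sim\mathrm{Poisson}(t)$. If $T>(1+\gamma)t$, return $c$.
> 3. Let $X_1,\dots,X_T$ be the means of $f$ on runs of length $w$. Put $a_j=(X_j-c)/(t\tau)$.
> 4. Let $g=\prod_j(1-a_j\frac d{dz})\varphi$. Draw $Z$ with density proportional to $g^+$, and return $c+\tau Z$.

Beyond averaging the rows, the only work is one draw from an explicit univariate density. The product in step 4 is an operator form of the Poisson estimator [4]. Appendix B proves the following.

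**Lemma 8.** If $\tau\ge(1+3\gamma)\sigma/\sqrt m+D/m$, then GaussScan has error at most $\eta$ relative to $\mathcal N(\mu,\tau^2)$.

It remains to choose $\tau$ without knowing $\sigma$ and without revealing the layout. We write $\widetilde O$ to hide polynomial factors in $\ln(N/\eta)/\gamma$.

**Theorem 2.** There is $\Lambda=\widetilde O(1)$ with the following property. For $\Lambda\le m\le N$, a simulator reads at most $m$ rows in at most $\Lambda$ runs and returns $(Y,\tau)$. It has error at most $\eta$ relative to an ideal law under which:

- $(Y-\mu)/\tau$ is standard normal and independent of $\tau$;
- with probability at least $1-\eta$, $\ \tau\le(1+\gamma)\sigma/\sqrt m+\Lambda/m$.

For $k$ adaptive queries, the miss indicators of the intervals $Y\pm z_{\alpha/2}\tau$ are jointly within $k\eta$ of independent $\mathrm{Bernoulli}(\alpha)$ variables. Here $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

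*Proof.* Let $j_0=\lceil\log_2m\rceil$. Round $\gamma m/(2j_0)$ and $(1-5\gamma)m$ down to multiples $m_0$ and $m_1$ of $t$. Put
$$\tau_v=2\sqrt{2v/m_0}+D/m_0,\qquad e_v=\sqrt{2\lambda}\,\tau_v.$$
Choose $v_0=\widetilde O(1/m)$ so that $e_v\le\gamma v/6$ for all $v\ge v_0$. For large enough $\Lambda$ we have $v_0\le1$. Start with $v=1$ and repeat the following $j_0$ times.

1. Let $c'$ be GaussScan$(f,m_0,\tau_v)$, clipped to $[0,1]$.
2. Replace $v$ by GaussScan$((f-c')^2,m_0,\tau_v)+e_v$, clipped to $[v_0,1]$.

Finally, set $\tau=(1+3\gamma)\sqrt{v/m_1}+D/m_1$ and $Y=$ GaussScan$(f,m_1,\tau)$. In total this reads at most $m$ rows in $\widetilde O(1)$ runs.

Define the ideal law by making every call exactly Gaussian. The first property is then immediate. Except with probability $2j_0e^{-\lambda}$, every preliminary call is within $e_v$ of its mean. Assume this, and suppose $v\ge\sigma^2$ at the start of a round.

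The mean of $(f-c')^2$ lies in $[\sigma^2,\sigma^2+e_v^2]$. Its variance is at most its mean, and hence at most $2v$. Both calls therefore satisfy the hypothesis of Lemma 8, and
$$\sigma^2\le v_{\rm new}\le\sigma^2+v_0+\gamma v/2.$$
At the end, $\sigma^2\le v\le(\sigma^2+v_0)/(1-\gamma/2)+1/m$. So the final call also satisfies Lemma 8, and $\tau\le(1+O(\gamma))\sigma/\sqrt m+\widetilde O(1/m)$.

Lemma 1, applied to the sequence of calls, bounds the error by $O(j_0^2\eta)$. Rescaling $\gamma$ and $\eta$ gives the stated bounds. In the ideal interaction, each interval misses with probability exactly $\alpha$ given the past. Another application of Lemma 1 proves the last claim. ∎

**Corollary 1 (Filtered AVG).** Let a predicate $P$ have unknown selectivity $\varsigma>0$. Let a $[0,1]$-valued expression $f$ have mean $\theta$ and variance $\sigma_P^2$ on the selected rows. For $\eta\le\alpha<1$, one can compute a CI for $\theta$ with the costs and error of Theorem 2, for a larger $\Lambda=\widetilde O(1)$. Under the ideal law it misses with probability at most $\alpha+\eta$. With probability at least $1-\eta$, its half-width is at most
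$$(1+\gamma)z_{\alpha/2}\frac{\sigma_P}{\sqrt{\varsigma m}}+\frac{\Lambda}{\varsigma m}.$$

*Proof.* By Lemma 1 we may work with ideal calls. We discard events of probability $O(\eta)$ and rescale $\gamma$ and $\eta$ at the end.

Apply Theorem 2 with budget $\lfloor\gamma m\rfloor$ to each of $\mathbf 1_P$ and $\mathbf 1_Pf$. Both have variance at most $\varsigma$. We obtain estimates $\hat\varsigma$ and $\hat\mu$, with a known error radius $\epsilon=\widetilde O(\sqrt{\varsigma/m}+1/m)$. Let $c$ be $\hat\mu/\hat\varsigma$ clipped to $[0,1]$.

Spend the remaining budget on $\mathbf 1_P(f-c)$, rescaling from $[-1,1]$, to obtain $(Y,\tau)$. This expression has mean $\varsigma(\theta-c)$. Report the smallest interval containing
$$[0,1]\cap\{c+y/x:\ |y-Y|\le z_{\alpha/2}\tau,\ |x-\hat\varsigma|\le\epsilon,\ x>0\}.$$
It contains $\theta$ whenever both ranges are correct.

For the width, we may assume $\varsigma m\ge\Lambda$, since the bound is otherwise trivial. Then $\epsilon/\varsigma$, $|\theta-c|$ and $|y|/\varsigma$ are all $\widetilde O(1/\sqrt{\varsigma m})$. The last expression queried has variance at most $\varsigma(\sigma_P^2+(\theta-c)^2)$, so
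$$\tau/\varsigma\le(1+O(\gamma))\sigma_P/\sqrt{\varsigma m}+\widetilde O(1/(\varsigma m)).$$
Replacing $x$ by $\varsigma$ changes $y/x$ by $O(|y|\epsilon/\varsigma^2)=\widetilde O(1/(\varsigma m))$, which completes the bound. ∎

## 5 Optimality Study

We return to Problem 1. The following bound allows runs of unequal lengths at adaptively chosen positions.

**Theorem 3.** Let $1\le\Delta\le N/(160n)$. Suppose a simulator always reads at most $t\ge1$ runs and $\Delta n$ rows. If it has error at most $\eta$ on every table and every one-bit procedure of expected sample size $n$, then
$$\eta\ge\frac{(170\Delta)^{-10t}}N.$$

*Proof.* Put $W=\Delta n$. We may assume $t\le W$. Let
$$w=\lceil W/t\rceil,\qquad M=\lfloor N/(4w)\rfloor,\qquad d=10t.$$
Then $M\ge Nt/(16W)\ge d$ and $Mp\le t/4$.

Each row of the table is a single bit, marked or unmarked. Let $G$ output $1$ when its sample contains at least $d$ marks. Write $Q(j)$ for the ideal probability of this output when the table has $j$ marks, and let $\beta=\Pr[\mathrm{Bin}(M,p)=d]$. Then
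$$Q(M)-Q(M-1)=d\beta/M,\qquad Q(M)\le2\beta.$$
The inequality holds because successive binomial probabilities beyond $d$ have ratio at most $Mp/d\le1/2$.

Let $A(X)$ be the probability that the simulator outputs $1$ when the marks occupy the set $X$ of positions. Call a mark *isolated* if no other mark is at cyclic distance below $w$. Any execution reads at most $t+W/w\le2t$ isolated marks. Removing a mark affects only the executions that read it. Therefore
$$\sum_{i\in X\text{ isolated}}\big(A(X)-A(X\setminus\{i\})\big)\le2t\,A(X). \tag{3}$$

Average (3) over uniform sets $X$ of size $M$. A uniform $i\in X$ is isolated with probability at least $1-2wM/N\ge1/2$, and $X\setminus\{i\}$ is uniform of size $M-1$. By hypothesis, $A(X)$ and $A(X\setminus\{i\})$ differ from $Q(M)$ and $Q(M-1)$ by at most $\eta$ in expected absolute value. Hence
$$d\beta/2-2M\eta\le2t(2\beta+\eta).$$
This gives $t\beta\le2(M+t)\eta\le N\eta$. Finally,
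$$\beta\ge(Mp/d)^de^{-2Mp}\ge(160\Delta)^{-10t}e^{-t/2}\ge(170\Delta)^{-10t}.\qquad∎$$

**Corollary 2.** Suppose $\eta\le N^{-2}$, $1\le\ell\le\log_2(1/\eta)$ and $CL^3\le\Delta\le N/(160n)$, for a sufficiently large $C$. The least number of runs that solves Problem 1 with $\Delta n$ rows is
$$\Theta\!\left(\frac{\log(1/\eta)}{\log\Delta}\right).$$

*Proof.* In Theorem 1, take $\Gamma$ to be a small constant times $\Delta/L^2$. Then $\max\{2^{12},\Delta^{1/3}\}\le\Gamma\le N\le2^L$, which gives the upper bound. Theorem 3 gives $10t\log(170\Delta)\ge\log(1/(\eta N))\ge\frac12\log(1/\eta)$. ∎

## 6 Related Work

**Confidence Intervals for AQP.** Bounds for sampling without replacement have been sharpened alongside and since [1], including by recent work on rate functions and Gaussian efficiency [19, 23, 26]. They concern a query chosen independently of the sample. Theorem 1 makes such bounds applicable to adaptive queries on one scramble.

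**Access Patterns for Independent Samples.** The closest database work is independent query sampling [13, 25]. It returns the sampled rows themselves, and its external-memory structures replenish stored samples between queries. We simulate only a short answer, which lets us avoid all writes. Block sampling for a single query on an arbitrary layout is studied in [2, 20].

**Adaptive Data Analysis.** Dwork et al. [9] and Bassily et al. [3] study the reuse of a sample from an unknown population, and Fish et al. [10] reduce the time per query. The closest model to ours is Blanc's [5], where queries subsample and output few bits. It supports a number of queries quadratic in the amount of data.

Assuming one-way functions, that quadratic limit holds for all efficient mechanisms in high dimension [24]. Stateful mechanisms exceed it for statistical queries, at a cost that depends on the dimension [3]. The limit does not apply here, because a scramble contains the entire population and only its order is random. Our requirement that the output law be nearly fixed resembles perfect generalization [7].

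**Simulation Techniques.** Bernoulli factories [8, 15] turn samples into exact draws from laws determined by expectations, and they suggested our target. Polynomial dependence on the reciprocal of a pool size underlies both the jackknife [22] and small-range distributions [27]. Lemmas 4–6 adapt known tools. To our knowledge, the near-nonnegativity of the extrapolated law for arbitrary procedures is new, as are the resulting simulation theorem and the matching lower bound.

## 7 Conclusion and Future Work

One hidden, read-only shuffle can stand in for fresh samples in any procedure with a short answer, at a cost polylogarithmic in the length of an adaptive workload. We determined the optimal number of seeks in the range of Corollary 2. For bounded means, the intervals keep their central-limit width to first order.

It remains open whether the factor $L^2$ can be reduced, whether the general simulator can be made computationally efficient, and how to support updates to the table. Our lower bound concerns simulation, so a system that promises only valid intervals might need fewer seeks.

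## References

[1] S. Macke, M. Aliakbarpour, I. Diakonikolas, A. Parameswaran, R. Rubinfeld. Rapid approximate aggregation with distribution-sensitive interval guarantees. arXiv:2008.03891, 2020.

[2] A. Andoni, P. Indyk, K. Onak, R. Rubinfeld. External sampling. ICALP, 2009.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[4] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B, 2006.

[5] G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

[6] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier, 1970.

[7] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT, 2016.

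[8] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[10] B. Fish, L. Reyzin, B. Rubinstein. Sampling without compromising accuracy in adaptive data analysis. arXiv:1709.09778.

[11] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Comput., 2016.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[13] X. Hu, M. Qiao, Y. Tao. Independent range sampling. PODS, 2014.

[14] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

[15] M. Keane, G. O'Brien. A Bernoulli factory. ACM TOMACS, 1994.

[16] P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. J. Amer. Math. Soc., 2024.

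[17] N. Keller, N. Lifshitz, O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356.

[18] A. Kupavskii, D. Zakharov. Spread approximations for forbidden intersections problems. Adv. Math., 2024.

[19] D. Martinez-Taboada, A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[20] S. Narayanan, V. Rozhoň, J. Tětek, M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643.

[21] W. Rudin. *Real and Complex Analysis*, 3rd ed., 1987.

[22] W. Schucany, H. Gray, D. Owen. On bias reduction in estimation. JASA, 1971.

[23] S. Shekhar, A. Ramdas. Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423.

[24] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[25] Y. Tao. Algorithmic techniques for independent query sampling. PODS, 2022.

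[26] I. Waudby-Smith, A. Ramdas. Confidence sequences for sampling without replacement. arXiv:2006.04347.

[27] M. Zhandry. How to construct quantum random functions. FOCS, 2012.

## Appendix A: Proof of Lemma 5

We use the replacement method of [16]. Recall that $s$ is even, and note that $|\mathbb E\chi^j|\le q'\le\kappa$ for $j\ge2$. For real $x,y$ and $2\le j\le s$,
$$\binom sj|x|^{s-j}|y|^j\le\frac{x^{s-2}(sy)^2+(sy)^s}{j!}.$$
With a uniform sign $\varepsilon$, it follows that
$$\mathbb E(x+y\chi)^s\le x^s+\kappa s^2x^{s-2}y^2+\kappa s^sy^s\le\mathbb E(x+2\sqrt\kappa\,y\varepsilon)^s+\kappa s^sy^s.$$
Applying this one coordinate at a time to a multilinear polynomial $P$ gives
$$\mathbb EP(\chi)^s\le\sum_R(\kappa s^s)^{|R|}\,\mathbb E\big[(\partial_RP)(2\sqrt\kappa\,\varepsilon)^s\big]. \tag{4}$$

If $f$ is spread, then $\mathbb E_{\xi_x}[f\chi_x]/(2\kappa)$ is a spread function of the other coordinates. The bound on its size follows from $\mathbb E|\chi_x|=2q\le2\kappa$. The bounds on its moments follow from $|\chi_x|\le\xi_x+\kappa$.

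Put $\beta=8\sqrt{s\kappa}$. We induct on $d$, for all spread functions at once. The case $d=0$ is $\mathbb E|f|\le1$. For $d\ge1$, let
$$P=\sum_{|S|=d}a_S\chi^S,\qquad A_R^2=\sum_{S\supseteq R,\,|S|=d}a_S^2,\qquad A=A_\emptyset.$$
Suppose $A>\beta^d$. For $|R|=r\ge1$, the closure property and the induction hypothesis give $A_R\le(2\kappa)^r\beta^{d-r}\le(2\kappa/\beta)^rA$. Also, $\sum_{|R|=r}A_R^2=\binom drA^2$. By (4) and Bonami's inequality,
$$\mathbb EP^s\le\sum_{r=0}^d(\kappa s^s)^r(4\kappa s)^{(d-r)s/2}\sum_{|R|=r}A_R^s\le A^s\Big[\kappa s^s(2\kappa/\beta)^{s-2}+(4\kappa s)^{s/2}\Big]^d.$$
The bracket equals $16s(\beta/32)^s+(\beta/4)^s$, which is at most $(\beta/2)^s$. Since $|f|\le2^s$ and $\mathbb E|f|\le1$, Hölder's inequality gives
$$A^2=\mathbb E[fP]\le2\|P\|_s\le2A(\beta/2)^d.$$
Thus $A\le\beta^d$, a contradiction. ∎

## Appendix B: Proof of Lemma 8

We use three standard facts.

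- Bernstein's inequality holds without replacement [12, Theorem 4]. So the mean of $j$ sampled values is within $R(j)=\sigma\sqrt{2\lambda/j}+\lambda/j$ of $\mu$, except with probability $2e^{-\lambda}$.
- Take nonnegative functions of disjoint sets of entries of a uniformly permuted vector, all nondecreasing or all nonincreasing. The expectation of their product is at most the product of their expectations [14].
- For complex $|v|\le1$, we have $|(1+v)e^{-v+v^2/2}-1|\le|v|^3$ [21, Lemma 15.8].

**Good layouts.** Put $R=R(w)$, and let $X^{(i)}$ be the mean of the run of length $w$ starting at position $i$. Call $\pi$ *good* if every run of length $j\in\{w,\lceil\gamma m\rceil\}$ has mean within $R(j)$ of $\mu$, and
$$\frac1N\sum_i(X^{(i)}-\mu)^2\le(1+\gamma)\frac{\sigma^2}w+\frac{2R^2\lambda}{\gamma t}. \tag{5}$$
The first condition fails with probability at most $4Ne^{-\lambda}$.

For (5), let $h(x)=\min\{((x-\mu)^+)^2/R^2,1\}$, and let $\bar h$ be the average of $h(X^{(i)})$. Then $t\bar h$ is an average, over rotations, of sums over $t$ disjoint runs. Jensen's inequality and the second fact give
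$$\mathbb Ee^{\gamma t\bar h}\le\big(\mathbb Ee^{\gamma h(X^{(1)})}\big)^t\le\exp\big(\gamma(1+\gamma)t\,\mathbb Eh(X^{(1)})\big).$$
So $\bar h\le(1+\gamma)\mathbb Eh(X^{(1)})+\lambda/(\gamma t)$, except with probability $e^{-\lambda}$. Treat the negative part in the same way, and use $\operatorname{Var}X^{(1)}\le\sigma^2/w$. Under the first condition no truncation occurs, so (5) follows. Thus $\pi$ is good except with probability $(4N+2)e^{-\lambda}$.

Fix a good $\pi$ and the pilot value $c$. For the analysis, define $g$ even when $T>(1+\gamma)t$. The hypothesis on $\tau$ gives $R/(t\tau)\le\sqrt{2\lambda/t}+\lambda/D\le a/2$, so $|a_j|\le a$. Define
$$A_0=t\,\mathbb Ea_j=(\mu-c)/\tau,\qquad V_0=t\,\mathbb Ea_j^2.$$
The bound on the pilot run gives $A_0^2\le4\lambda/\gamma$. By (5),
$$V_0\le\frac{1+\gamma}{(1+3\gamma)^2}+\frac{\lambda a^2}{2\gamma}+\frac{a^2}{8\gamma}\le1-2\gamma.$$

**Unbiasedness.** Let $P(\zeta)=\prod_j(1+a_j\zeta)=\sum_ie_i\zeta^i$. Then $\int e^{\zeta z}g(z)\,dz=e^{\zeta^2/2}P(\zeta)$, and in particular $\int g=1$. Because $T$ is Poisson,
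$$\mathbb EP(\zeta)=e^{A_0\zeta},\qquad\mathbb E|P(\zeta)|^2=e^{2A_0\operatorname{Re}\zeta+V_0|\zeta|^2}.$$
Orthogonality of the Hermite polynomials gives
$$\|g\|_1^2\le\sum_ii!\,e_i^2=\mathbb E_\zeta|P(\zeta)|^2,$$
where $\zeta$ is a standard complex Gaussian. Consequently,
$$\mathbb E\|g\|_1^2\le(1-V_0)^{-1}e^{A_0^2/(1-V_0)}\le e^{3\lambda/\gamma^2}.$$
By Fubini's theorem and Fourier uniqueness, $\mathbb Eg(z)=\varphi(z-A_0)$. The map $z\mapsto c+\tau z$ turns this density into $\mathcal N(\mu,\tau^2)$.

**Exceptional draws.** Let $V=\sum_ja_j^2$, and let $\mathcal B$ be the event that $V>1-\gamma$ or $T>(1+\gamma)t$. With $\vartheta=\gamma/(2a^2)$,
$$\mathbb Ee^{\vartheta V}=\exp\big(t\,\mathbb E[e^{\vartheta a_j^2}-1]\big)\le e^{\vartheta(V_0+\gamma/2)}.$$
Together with the Poisson tail bound $e^{-\gamma^2t/3}$, this gives $\Pr[\mathcal B]\le2e^{-\gamma^2/(4a^2)}$. By Cauchy–Schwarz and the choice of $a$,
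$$\mathbb E\big[(1+\|g\|_1)\mathbf 1_{\mathcal B}\big]\le e^{-\lambda}. \tag{6}$$

**Nonnegativity.** Outside $\mathcal B$, put $A=\sum_ja_j$ and $W=1-V\in[\gamma,1]$, and define
$$\Psi(\zeta)=\prod_j(1+a_j\zeta)e^{-a_j\zeta+a_j^2\zeta^2/2}.$$
Write $\zeta=x+iy$ and $d=z-A$. For any real $x$, Fourier inversion gives
$$g(z)=\frac1{2\pi}\int_{\mathbb R}e^{-\zeta d+W\zeta^2/2}\,\Psi(\zeta)\,dy. \tag{7}$$
The inequality $|1+v|\le e^{\operatorname{Re}v+|v|^2/2}$ shows that $|\Psi(\zeta)|\le e^{Vx^2}$. The third fact shows that $|\Psi(\zeta)-1|\le e^{a|\zeta|^3}-1$ when $a|\zeta|\le1$.

Taking $x=d/2$ in (7) gives $|g(z)|\le(2\pi\gamma)^{-1/2}e^{-d^2/4}$. The integral of $|g|$ over $|d|>4\sqrt\lambda$ is therefore at most $\sqrt{2/\gamma}\,e^{-4\lambda}\le e^{-\lambda}$.

For $|d|\le4\sqrt\lambda$, take $x=d/W$, so that $x^2\le16\lambda/\gamma^2$. Then (7) is a positive multiple of $\mathbb E\,\Psi(x+iy)$, where $y\sim\mathcal N(0,1/W)$.

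If $|y|\le8\sqrt\lambda\,\gamma^{-3/2}$, then $a|\zeta|\le1$ and $a|\zeta|^3<1/4$, so $|\Psi-1|<1/3$. The remaining values of $y$ contribute at most $(1+e^{x^2})e^{-32\lambda/\gamma^2}<1/3$ to $\mathbb E|\Psi-1|$. Hence $g(z)>0$ throughout this range, and $\|g^-\|_1\le e^{-\lambda}$.

Outside $\mathcal B$, replacing $g$ by the normalized $g^+$ thus changes it by at most $2e^{-\lambda}$ in $L^1$. With (6), the output on a good layout is within $2e^{-\lambda}$ of $\mathcal N(\mu,\tau^2)$ in total variation. Including the bad layouts, the error is at most $(4N+4)e^{-\lambda}\le\eta$. ∎
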